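\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\rcm}{\rho_{\mathrm{cm}}}
\newcommand{\rall}{\rho_{\mathrm{all}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\A}{\mathsf{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Tight Efficiency Analysis of\\ Brokerage Beyond Posted Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider brokerage between two traders with independent private valuations, each willing either to buy or to sell.
When the valuations have a common expectation, the market value, Bachoc, Cesari, and Colomboni proved that the best posted price earns $1/2$ of the first-best gain from trade, and that this is tight for posted prices.
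We determine how far this fraction can be raised by arbitrary Bayesian incentive compatible, interim individually rational, and budget-balanced mechanisms.
We give an exact three-parameter formula for the optimal fraction and prove that it lies between $59/60$ and $64/65$, hence within $0.001$ of $0.984$.
The matching examples have bounded densities, and they remain hard in repeated brokerage unless the broker pays a subsidy linear in the time horizon.
We also determine the optimal fraction without a common market value, which lies between $29/30$ and $32/33$.
Thus private information, which can destroy half of the gain from trade when the roles of buyer and seller are fixed, destroys at most one thirtieth of it when they are not.
\end{abstract}

\section{INTRODUCTION}

We ask how much of the available gain from trade a broker can realize between two traders who have no predetermined roles.
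Each trader owns a copy of an item, and is prepared to sell it or to buy the other's copy.
This model of over-the-counter markets was brought to online learning by \citet{bolic}.

If the private valuations are $V$ and $W$, an omniscient broker moves a copy to whoever values it more and realizes $\E|V-W|$, the \emph{first-best}.
\citet{bcc} study a repeated contextual version of the problem, in which $V$ and $W$ are independent perturbations of a common market value.
They find the optimal regret rates against an oracle that knows the two distributions and posts the best price.
They then show that this oracle earns half of the first-best, and that on some instances it earns barely more (their Theorems 5 and 6).
The regret is sublinear, whereas the missing half is lost in every round.
In the long run, the factor $1/2$ is therefore the part of their guarantee that matters most.

Their example leaves open whether this loss is caused by private information or by the restriction to a posted price.
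When the roles are fixed, private information is enough to cause it: even the optimal mechanism guarantees only $1/2$ \citep{lqrw}.
We show that in brokerage almost all of the missing half can be recovered, and we identify exactly the part that cannot.

\subsection{Formal setting}

A pair $(V,W)$ is \emph{admissible} if $V$ and $W$ are independent, take values in $[0,1]$, and have bounded densities.
It has a \emph{common market value} if $\E[V]=\E[W]$.
Together, these are the assumptions that \citet{bcc} place on each round.
An interaction runs as follows.
\begin{enumerate}
\item The broker announces a \emph{mechanism}: bounded Borel functions $x,\pi_V,\pi_W$ on $[0,1]^2$ with $|x|\le1$.
\item Each trader learns their own valuation and decides whether to take part.
\item The traders send reports $v$ and $w$.
\item The first trader receives $x(v,w)$ copies from the second in expectation (a negative value is a sale). They pay $\pi_V(v,w)$ and $\pi_W(v,w)$.
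\end{enumerate}
The expected purchases and utilities of truthful traders are
\begin{align*}
X(v)&=\E[x(v,W)], & U_V(v)&=vX(v)-\E[\pi_V(v,W)],\\
Y(w)&=-\E[x(V,w)], & U_W(w)&=wY(w)-\E[\pi_W(V,w)].
\end{align*}
The mechanism is Bayesian \emph{incentive compatible} (IC) if no trader gains in expectation by misreporting while the other is truthful.
By the characterization of \citet{myerson}, this holds if and only if $X$ and $Y$ are non-decreasing and $U_V$ and $U_W$ are indefinite integrals of $X$ and $Y$.
It is interim \emph{individually rational} (IR) if $U_V,U_W\ge0$.
Its gain from trade and its revenue are
\begin{align*}
\GFT&=\E[(V-W)\,x(V,W)],\\
\Rev&=\E[(\pi_V+\pi_W)(V,W)]=\GFT-\E[U_V(V)]-\E[U_W(W)].
\end{align*}
We compare the first-best with the \emph{second-best}:
\[
\FB=\E|V-W|,\qquad
\SB=\sup\{\GFT:\text{the mechanism is IC and IR, and }\Rev\ge0\}.
\]

\paragraph{Discussion on the class of mechanisms.}
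By the revelation principle, $\SB$ bounds the gain from trade in every Bayes--Nash equilibrium of every voluntary, unsubsidized trading procedure.
Requiring the two payments to cancel for all reports would not change $\SB$.
Indeed, let $\Pi_V(v)$ and $\Pi_W(w)$ be the expected payments given one's own report, and let the first trader pay $\Pi_V(v)-\Pi_W(w)+\E[\Pi_W(W)]$ to the second.
This leaves $U_V$ unchanged and raises $U_W$ by the constant $\Rev$.

\paragraph{Discussion on information.}
As for the oracle of \citet{bcc}, the mechanism may depend on the two distributions.
It asks more of the traders than a posted price does.
Their incentives are computed from these distributions, and they commit before seeing the outcome, which may leave them with a loss.
Our guarantees rely on these features, and our impossibility results hold in spite of them.

\subsection{Our contributions}

\begin{enumerate}
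\item With a common market value, we prove that $\SB\ge\rcm\FB$, for a constant $\rcm$ given by an explicit formula (Theorem~\ref{t:guarantee}).
\item We construct examples showing that no mechanism guarantees more than $\rcm$ (Theorem~\ref{t:example}). In the repeated problem, exceeding $\rcm$ requires a linear subsidy (Corollary~\ref{c:repeated}).
\item Without a common market value, we determine the optimal constant $\rall$ as well (Theorem~\ref{t:all}).
\item We prove that $59/60\le\rcm<64/65$ and $29/30\le\rall<32/33$ (Theorem~\ref{t:numbers}). The proof can be checked by hand. To our knowledge, the best previous guarantee was $1/2$ in both cases.
\end{enumerate}

\subsection{Related work}

Online brokerage was studied with i.i.d.\ valuations by \citet{bolic}, with linear contexts by \citet{bcclinear}, and with Lipschitz contexts by \citet{bcc}.
In all three the broker posts a price.
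The last is the source of our question.
For fixed roles, \citet{bernasconi} allow the budget to be balanced over the whole horizon, a relaxation that Corollary~\ref{c:repeated} covers.

With fixed roles, \citet{ms} proved that the first-best is in general unattainable, and \citet{deng} proved that a constant fraction of it is attainable.
\citet{lqrw} showed that the optimal fraction is $1/2$.
This was extended to matching markets \citep{bei,lqwgft} and to multidimensional markets \citep{bergemann}.
Running one fixed-role mechanism in each direction gives $\SB\ge\FB/2$ in brokerage.

Our proofs share several tools with this line of work, and we claim no novelty for them.
\citet{lqrw} dualize the budget constraint, iron the virtual values in the sense of \citet{myerson}, and rebuild a distribution from the result.
\citet{bei} use random contractions of ranks.
The closest in method is \citet{lqwwelfare}, where a threshold decomposition reduces the fixed-role \emph{welfare} ratio to three-parameter power-law distributions.
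Our extremal instances are built from distributions of this kind.

A single round of brokerage is equivalent to dissolving a partnership of two equal owners.
\citet{cgk} proved that the first-best is then attainable if the valuations are identically distributed.
With different distributions it may not be, and efficiency may call for unequal shares \citep{fs}.
\citet{lr} and \citet{lw} characterize optimal mechanisms for given distributions, by ironing around an endogenous worst-off type.
Our Lemma~\ref{l:duality} and the first part of Lemma~\ref{l:ironing} follow their approach.
We know of no earlier determination of the worst-case loss over all distributions.

\subsection{Techniques and challenges}

With fixed roles, the worst-off buyer has the lowest valuation and the worst-off seller has the highest.
In brokerage the worst-off valuation is interior and depends on the mechanism.
A trader's virtual value is that of a seller below this point and that of a buyer above it, while the first-best switches the trader's role at a different point.
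We observe that the ironed virtual value obeys a seller's inequality and a buyer's inequality on the \emph{whole} range of valuations.
We may therefore forget the worst-off valuation and switch between the two inequalities where the first-best does.
With this choice, every layer of the threshold decomposition is either lossless or dominated by one power-law pair.

The common market value raises a second difficulty, because individual layers do not inherit it.
We use it only through the identity $\E(W-V)_+=\E(V-W)_+$, which lets us give different weights to the two directions of trade.
A single choice of weights must work for all layers.
We show that the price at which expected supply meets expected demand tells us which direction to discount.

Finally, the power-law pairs have very different expectations, so they are not valid examples.
We close the gap with a rare, remote Pareto tail.
Its exponent is tuned to the multiplier of the budget constraint, so that the revenue available from the tail cannot repair the inefficiency of the rest of the instance.

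\section{COMMON MARKET VALUE}

This section determines the best possible approximation of the first-best under the assumptions of \citet{bcc}.

\subsection{The constant $\rcm$ and the efficiency guarantee}

Let $\Theta=[\frac12,1]^2\times(0,1)$. For $\theta=(a,b,r)\in\Theta$ and $t\in(0,1)$, put
\[
f_\theta(t)=\min\{1,\,a(1-t)^{-r}\},\qquad g_\theta(t)=\min\{1,\,b\,t^{-r}\}.
\]
Let $V_\theta,W_\theta$ be independent and $[0,1]$-valued, with $\P(V_\theta\le t)=f_\theta(t)$ and $\P(W_\theta>t)=g_\theta(t)$.
Thus $V_\theta$ has an atom of mass $a$ at $0$, and $W_\theta$ has an atom of mass $b$ at $1$.
Define
\[
S_\theta=\int_0^1 f_\theta g_\theta,\qquad
S'_\theta=\int_0^1(1-f_\theta)(1-g_\theta),\qquad
N_\theta=\frac{ab+(1-a)(1-b)}{1-r}.
\]
Here $S_\theta=\E(W_\theta-V_\theta)_+$ and $S'_\theta=\E(V_\theta-W_\theta)_+$ are the first-best gains in the two directions.
The number $N_\theta$ will be a dual bound on what a mechanism can earn from this pair.
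The gap between the expectations is
\[
\Delta_\theta=\E[W_\theta]-\E[V_\theta]=S_\theta-S'_\theta=\int_0^1(f_\theta+g_\theta-1)\ge0 .
\]
Our constant is
\[
\rcm=\inf_{\theta\in\Theta}\frac{N_\theta+\Delta_\theta}{2S_\theta}.
\]

\begin{theorem}\label{t:guarantee}
Every admissible pair with a common market value satisfies
\[
\SB\ge\rcm\cdot\FB .
\]
\end{theorem}

The complete proof is in Appendix~\ref{a:guarantee}.

\begin{proof}[Proof sketch]
After dualizing the budget constraint, we let the trader with the higher ironed virtual value buy.
The resulting dual value is an integral over the level sets of the two virtual values.
We bound a weighted first-best by an integral over the same level sets and compare the integrands.
In three of four possible configurations nothing is lost.
In the fourth, the inequality we need is $(2\rcm-1)S_\theta+S'_\theta\le N_\theta$, which holds by the definition of $\rcm$.
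\end{proof}

\subsection{Impossibility result: $\rcm$ is optimal}

We next show that the guarantee cannot be improved, and that subsidies help at most in proportion to their size.

\begin{theorem}\label{t:example}
For every $\rho>\rcm$, there are $\lambda>0$ and an admissible pair with a common market value for which every IC and IR mechanism satisfies
\[
\GFT+\lambda\,\Rev\le\rho\cdot\FB .
\]
In particular, $\SB\le\rho\cdot\FB$.
\end{theorem}

The complete proof is in Appendix~\ref{a:example}.

\begin{proof}[Proof sketch]
For $\lambda=r/(1-r)$, the virtual values of $V_\theta$ and $W_\theta$ take only the values $0$ and $1$, which gives $\GFT+\lambda\Rev\le N_\theta$.
We equalize the expectations by giving $V_\theta$ a truncated Pareto tail of exponent $r$.
In the limit, this adds $\Delta_\theta$ to both the dual bound and the first-best.
A small independent noise then provides bounded densities.
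\end{proof}

\begin{corollary}\label{c:repeated}
For every $\rho>\rcm$, there are $c,\lambda>0$ and an instance of the repeated problem of \citet{bcc} with the following property.
Suppose that in each round the broker offers an IC and IR mechanism, chosen with full knowledge of the past and of the distributions.
If $G_T$ is the expected total gain from trade and $B_T$ is the expected total net subsidy over $T$ rounds, then
\[
\rho\sum_{t=1}^T\E|V_t-W_t|-G_T\ \ge\ cT-\lambda B_T .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:example} to some $\rho'\in(\rcm,\rho)$.
Use a constant context and independent copies of the resulting pair.
The mechanism of round $t$ is independent of $(V_t,W_t)$, so the theorem applies conditionally on it.
Summing gives $G_T-\lambda B_T\le\rho'T\,\FB$, and we take $c=(\rho-\rho')\FB$.
\end{proof}

\section{ARBITRARY EXPECTATIONS}

This section removes the common market value. Define
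\[
\rall=\inf_{\theta\in\Theta}\frac{N_\theta}{S_\theta+S'_\theta}.
\]

\begin{theorem}\label{t:all}
The infimum of $\SB/\FB$ over all admissible pairs equals $\rall$.
\end{theorem}

The two inequalities are proved in Appendices~\ref{a:guarantee} and~\ref{a:example}.

\begin{proof}[Proof sketch]
For the guarantee, we argue as for Theorem~\ref{t:guarantee} with equal weights on the two directions of trade.
For the examples, we argue as for Theorem~\ref{t:example} without the tail.
\end{proof}

\section{SIZE OF THE TWO CONSTANTS}

This section locates the two infima. The bounds show in particular that a common market value roughly halves the worst-case loss.

\begin{theorem}\label{t:numbers}
We have
\[
\frac{59}{60}\le\rcm<\frac{64}{65}
\qquad\text{and}\qquad
\frac{29}{30}\le\rall<\frac{32}{33}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{a:numbers}. It uses only the definitions of the constants.

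\begin{proof}[Proof sketch]
Both upper bounds come from $a=b=2^{-1/4}$ and $r=1/12$.
Both lower bounds follow from the inequality $\frac{29}{30}S_\theta+S'_\theta\le N_\theta$.
To prove it, we merge $a$ and $b$ into one parameter by log-convexity and remove $r$ by the AM--GM inequality.
Three tangent lines settle the remaining inequality in one variable.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

The $1/2$-approximation of the first-best in brokerage can be raised to $\rcm\approx0.984$ by Bayesian mechanisms, and no further.
Without a common market value the limit is $\rall\approx0.97$.
Our formulas for both constants are exact, but we have not identified their minimizers.

Two questions remain open.
The first is the optimal fraction under dominant strategies and ex-post individual rationality, with a budget balanced only in expectation.
The second is how fast a broker can approach the second-best when the distributions are unknown and vary smoothly with the context.

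\appendix

\section{PROOF OF THEOREM \ref{t:guarantee}}\label{a:guarantee}

Write $S=\E(W-V)_+$ and $S'=\E(V-W)_+$, so that $\FB=S+S'$. We prove the following.

\begin{proposition}\label{p:main}
Let $0<\alpha\le\beta\le1$ satisfy $\alpha S_\theta+\beta S'_\theta\le N_\theta$ for all $\theta\in\Theta$.
Then every admissible pair satisfies
\[
\SB\ge\alpha\max\{S,S'\}+\beta\min\{S,S'\}.
\]
\end{proposition}

For Theorem~\ref{t:guarantee}, take $(\alpha,\beta)=(2\rcm-1,1)$ and note that a common market value gives $S=S'=\FB/2$.
For the guarantee in Theorem~\ref{t:all}, take $\alpha=\beta=\rall$.
Both choices lie in the allowed range by Theorem~\ref{t:numbers}.

\subsection{Duality}

Let $\cX$ be the convex set of Borel functions $x\colon[0,1]^2\to[-1,1]$ that are non-decreasing in $v$ and non-increasing in $w$.
For $z=(z_V,z_W)\in[0,1]^2$, put
\[
I(x,z)=\E\int_{z_V}^{V}X(s)\dif s+\E\int_{z_W}^{W}Y(s)\dif s .
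\]

\begin{lemma}\label{l:duality}
Let $(V,W)$ be admissible and $\gamma\in\mathbb R$. Suppose that
\begin{equation}\label{e:dual}
\sup_{x\in\cX}\bigl(\GFT(x)-rI(x,z)\bigr)\ge(1-r)\gamma
\quad\text{for all }r\in(0,1),\ z\in[0,1]^2 .
\end{equation}
Then $\SB\ge\gamma$.
\end{lemma}

\begin{proof}
Given $x\in\cX$, set $U_V(v)=\int_0^vX-\min_{s\in[0,1]}\int_0^sX$ and charge the first trader $vX(v)-U_V(v)$.
Treat the second trader likewise.
This mechanism is IC and IR.
Its revenue is
\[
R(x)=\GFT(x)-\max_zI(x,z),
\]
a bounded concave function of $x$.

Since $V\ne W$ almost surely, there are $p<q$ with $\P(V>q,W<p)>0$, possibly after exchanging the traders.
For $x=\I\{v>q,w<p\}$ we get $R(x)=(q-p)\P(V>q,W<p)>0$.
So the concave program $\sup\{\GFT(x):x\in\cX,\ R(x)\ge0\}$ is strictly feasible.
By the Lagrange multiplier theorem \citep[Section 8.3]{luenberger}, its value equals $\sup_{\cX}(\GFT+\lambda R)$ for some $\lambda\ge0$.
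This value is at most $\SB$.

It remains to show that $\sup_{\cX}(\GFT+\lambda R)\ge\gamma$ for every $\lambda\ge0$.
As $R$ is bounded, it suffices to consider $\lambda>0$.
With $r=\lambda/(1+\lambda)$,
\[
\GFT(x)+\lambda R(x)=\frac1{1-r}\min_z\bigl(\GFT(x)-rI(x,z)\bigr).
\]
The expression being minimized is affine in $x$, and it is convex and continuous in $z$ on a compact convex set.
Under these conditions $\sup_x\min_z=\min_z\sup_x$ \citep{fan}, and \eqref{e:dual} concludes the proof.
\end{proof}

\subsection{Ironing}

Fix $r\in(0,1)$, let $k=1/r$, and let $Z$ have density $ky^{k-1}$ on $(0,1)$.
For $s\in[0,1]$ and bounded Borel $\phi$, define on $(0,1)$
\[
(\A_s\phi)(u)=
\begin{cases}
\E[\phi(uZ)] & \text{if }u\le s,\\
\E[\phi(1-(1-u)Z)] & \text{if }u>s.
\end{cases}
\]
The point of the next lemma is that $s$ in part (b) is unrelated to $z$.

\begin{lemma}\label{l:ironing}
Let $V$ have a density on $[0,1]$ that is bounded above and away from zero.
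Let $F$ be its distribution function, $Q=F^{-1}$, and $z\in[0,1]$.
There is a bounded non-decreasing $\varphi\colon[0,1]\to\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] If $X(v)$ is a bounded Borel function of $\varphi(F(v))$, then
\[
\E\Bigl[VX(V)-r\int_z^VX\Bigr]=\E\bigl[\varphi(F(V))X(V)\bigr].
\]
\item[(b)] If $J\colon[0,1]\to\mathbb R$ is non-decreasing and $J(s)=0$, then
\[
\int_0^1QJ\le\int_0^1(\A_s\varphi)J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Q$ is Lipschitz.
By Fubini's theorem,
\[
\E\int_z^VX=\int_0^1X(y)\bigl(\I\{y>z\}-F(y)\bigr)\dif y .
\]
Substituting $y=Q(u)$, the left side of (a) equals $\int_0^1\psi(u)X(Q(u))\dif u$, where
\[
\psi(u)=Q(u)+r\bigl(u-\I\{Q(u)>z\}\bigr)Q'(u).
\]
Let $\Psi(u)=\int_0^u\psi$, let $\Phi$ be the greatest convex minorant of $\Psi$, and let $\varphi$ be the right derivative of $\Phi$ (the left derivative at $1$).
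Both $\Psi$ and $\Phi$ are Lipschitz, and they agree at $0$ and $1$.
Almost everywhere on $\{\Phi=\Psi\}$ we have $\varphi=\psi$.
On each component of $\{\Phi<\Psi\}$, the function $\varphi$ is constant and equal to the average of $\psi$, and $X\circ Q$ is constant too.
This proves (a).

For (b), let $\psi_1=Q+ruQ'$ and $\psi_0=Q-r(1-u)Q'$ be the virtual values of a seller and of a buyer.
Then $\psi_0\le\psi\le\psi_1$. Since $\Phi\le\Psi$ with equality at the endpoints, for every $u$,
\[
\int_0^u\varphi\le\int_0^u\psi_1,\qquad \int_u^1\varphi\ge\int_u^1\psi_0 .
\]
The operator $\A_1$ preserves the first family of inequalities, because $\int_0^u\A_1\phi=\E[Z^{-1}\int_0^{uZ}\phi]$.
By reflection, $\A_0$ preserves the second.
Moreover,
\[
(\A_1\psi_1)(u)=u^{-k}\int_0^uky^{k-1}\psi_1(y)\dif y=u^{-k}\int_0^u\bigl(y^kQ(y)\bigr)'\dif y=Q(u).
\]
In the same way $\A_0\psi_0=Q$, as $k(1-y)^{k-1}\psi_0(y)=-((1-y)^kQ(y))'$. Hence, for every $u$,
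\begin{equation}\label{e:twosided}
\int_0^u\A_1\varphi\le\int_0^uQ,\qquad\int_u^1\A_0\varphi\ge\int_u^1Q .
\end{equation}
The negative part of $J$ is a non-negative mixture of indicators of intervals $(0,u)$ with $u\le s$, on which $\A_s=\A_1$.
The positive part is a non-negative mixture of indicators of intervals $(u,1)$ with $u\ge s$, on which $\A_s=\A_0$.
So (b) follows from \eqref{e:twosided}.
\end{proof}

\subsection{Proof of Proposition \ref{p:main}}

Fix $r$ and $z$. We verify \eqref{e:dual} for $\gamma=\alpha\max\{S,S'\}+\beta\min\{S,S'\}$.

\paragraph{Step 1: regularization and choice of weights.}
The quantity $\GFT(x)-rI(x,z)$ is the expectation at $(v,w)=(V,W)$ of
\[
(v-w)x(v,w)-r\int_{z_V}^vx(s,w)\dif s+r\int_{z_W}^wx(v,s)\dif s .
\]
This function is bounded by $3$ and does not depend on the distributions.
Both sides of \eqref{e:dual} are therefore continuous in total variation.
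By mixing each distribution with a vanishing amount of the uniform one, we may assume that both densities are bounded away from zero.

Let $F,G$ be the distribution functions of $V,W$, with inverses $Q_V,Q_W$.
Let $p\in(0,1)$ solve $F(p)+G(p)=1$.
The claim is symmetric in the traders, so we may assume $F(p)\ge\frac12$. Put
\[
\tau=\min\Bigl\{F(p),\frac{\beta}{\alpha+\beta}\Bigr\}\ge\frac12,
\qquad
\alpha'=\beta\,\frac{1-\tau}{\tau}\in[\alpha,\beta].
\]
Since $\alpha\le\beta$, we have $\gamma\le\alpha S+\beta S'\le\alpha'S+\beta S'$.

\paragraph{Step 2: the allocation.}
Let $\varphi_V,\varphi_W$ be given by Lemma~\ref{l:ironing} for $(V,z_V)$ and $(W,z_W)$, and set
\[
x(v,w)=\operatorname{sign}\bigl(\varphi_V(F(v))-\varphi_W(G(w))\bigr).
\]
Then $x\in\cX$. As $\GFT(x)=\E[VX(V)]+\E[WY(W)]$, part (a) of the lemma gives
\[
\GFT(x)-rI(x,z)=\iint|\varphi_V(u)-\varphi_W(u')|\dif u\dif u',
\]
where double integrals are over $(0,1)^2$. It therefore suffices to prove
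\begin{equation}\label{e:goal}
\alpha'S+\beta S'\le\frac1{1-r}\iint|\varphi_V(u)-\varphi_W(u')|\dif u\dif u' .
\end{equation}

\paragraph{Step 3: switching roles where the first-best does.}
Let
\[
j(u,u')=\beta\,\I\{Q_V(u)>Q_W(u')\}-\alpha'\,\I\{Q_V(u)<Q_W(u')\}.
\]
Then $\alpha'S+\beta S'=\iint(Q_V(u)-Q_W(u'))\,j=\int Q_VJ_V+\int Q_WJ_W$, where
\begin{align*}
J_V(u)&=\int_0^1j(u,u')\dif u'=(\alpha'+\beta)\bigl(G(Q_V(u))-(1-\tau)\bigr),\\
J_W(u')&=-\int_0^1j(u,u')\dif u=(\alpha'+\beta)\bigl(F(Q_W(u'))-\tau\bigr).
\end{align*}
These functions are increasing, and they vanish at $s_V=F(Q_W(1-\tau))$ and $s_W=G(Q_V(\tau))$ respectively.
Part (b) of the lemma yields
\begin{equation}\label{e:linear}
\alpha'S+\beta S'\le\iint\bigl((\A_{s_V}\varphi_V)(u)-(\A_{s_W}\varphi_W)(u')\bigr)\,j(u,u')\dif u\dif u' .
\end{equation}
From $\tau\le F(p)=1-G(p)$ we get $Q_V(\tau)\le p\le Q_W(1-\tau)$.
If $\alpha'\ne\alpha$, then $\tau=F(p)$ and these are equalities. Hence
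\begin{equation}\label{e:split}
s_V\ge\tau\quad\text{and}\quad1-s_W\ge\tau,\qquad\text{with equality in both if }\alpha'\ne\alpha .
\end{equation}

\paragraph{Step 4: layers.}
Choose $L$ bounding $|\varphi_V|$ and $|\varphi_W|$.
Write $\varphi_V=-L+\int_{-L}^L\I\{\varphi_V>y\}\dif y$, and similarly for $\varphi_W$.
The operators $\A_s$ are averages, so they fix constants and commute with this integral.
Thus the right sides of \eqref{e:goal} and \eqref{e:linear} are the integrals over $y$ of the same expressions with $\varphi_V,\varphi_W$ replaced by $\I\{\varphi_V>y\},\I\{\varphi_W>y\}$.
It suffices to compare them for a fixed $y$.

Up to endpoints, the two indicators are those of $(a,1)$ and $(1-b,1)$ for some $a,b\in[0,1]$.
This layer contributes $(ab+(1-a)(1-b))/(1-r)$ to \eqref{e:goal}.

Let $\widehat V$ and $\widehat W$ be the values of $\A_{s_V}\I_{(a,1)}$ and $\A_{s_W}\I_{(1-b,1)}$ at independent uniform points.
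For $t\in(0,1)$, put $f(t)=\P(\widehat V\le t)$ and $g(t)=\P(\widehat W>t)$.
Since $-\alpha'\le j\le\beta$, the layer contributes to \eqref{e:linear} at most
\[
\alpha'\,\E(\widehat W-\widehat V)_++\beta\,\E(\widehat V-\widehat W)_+=\int_0^1h(f(t),g(t))\dif t,
\]
where $h(f,g)=\alpha'fg+\beta(1-f)(1-g)$. So we must show
\begin{equation}\label{e:layer}
\int_0^1h(f(t),g(t))\dif t\le\frac{ab+(1-a)(1-b)}{1-r}.
\end{equation}

Because $\P(Z\le y)=y^k$ on $[0,1]$,
\[
(\A_{s_V}\I_{(a,1)})(u)=
\begin{cases}
\bigl(1-(a/u)^k\bigr)_+ & \text{if }u\le s_V,\\[2pt]
\min\bigl\{1,\bigl(\frac{1-a}{1-u}\bigr)^k\bigr\} & \text{if }u>s_V.
\end{cases}
\]
This is at most $t$ exactly when $u\le\min\{s_V,a(1-t)^{-r}\}$ or $s_V<u\le1-(1-a)t^{-r}$.
Hence $f(t)$ is the point closest to $s_V$ in the interval $[1-(1-a)t^{-r},\,a(1-t)^{-r}]$, which contains $a$.
The same computation applies to $1-g(t)$, with $1-b$ and $s_W$ in place of $a$ and $s_V$.
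Consequently $f$ lies between $a$ and $s_V$, $g$ lies between $b$ and $1-s_W$, and
\begin{equation}\label{e:envelope}
\begin{aligned}
f&\le a(1-t)^{-r}, &\qquad 1-f&\le(1-a)\,t^{-r},\\
g&\le b\,t^{-r}, & 1-g&\le(1-b)(1-t)^{-r}.
\end{aligned}
\end{equation}

\paragraph{Step 5: four cases.}
We use $h(a,b)\le ab+(1-a)(1-b)$, the integral $\int_0^1t^{-r}\dif t=1/(1-r)$, and
\[
\partial_fh=(\alpha'+\beta)(g-\tau)\le\alpha',\qquad
\partial_gh=(\alpha'+\beta)(f-\tau)\le\alpha' .
\]
In particular, $h$ is non-decreasing in both arguments on $[\tau,1]^2$.

\emph{Case 1: $a\ge s_V$ and $b\ge1-s_W$.}
By \eqref{e:split}, $\tau\le f\le a$ and $\tau\le g\le b$. Hence $h(f,g)\le h(a,b)$.

\emph{Case 2: exactly one of these two inequalities holds.}
If $a\ge s_V$ and $b<1-s_W$, then $f\le a$ and $1-g\le1-b$.
By \eqref{e:envelope}, $h(f,g)\le h(a,b)\,t^{-r}$.
If $a<s_V$ and $b\ge1-s_W$, then $1-f\le1-a$ and $g\le b$, so $h(f,g)\le h(a,b)(1-t)^{-r}$.

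\emph{Case 3: $a<s_V$, $b<1-s_W$, and $\min\{a,b\}\le\tau$.}
Here $f\ge a$ and $g\ge b$.
Suppose $a\le\tau$.
Then $h(a,\cdot)$ is non-increasing, so $h(a,g)\le h(a,b)$ and $\alpha'a=h(a,1)\le h(a,b)$. Therefore
\begin{align*}
h(f,g)&\le h(a,g)+\alpha'(f-a)\\
&\le h(a,b)+\alpha'a\bigl((1-t)^{-r}-1\bigr)\le h(a,b)(1-t)^{-r}.
\end{align*}
If instead $b\le\tau$, the symmetric argument gives $h(f,g)\le h(a,b)\,t^{-r}$.

\emph{Case 4: $\tau<a<s_V$ and $\tau<b<1-s_W$.}
Then $\theta=(a,b,r)\in\Theta$, and $\alpha'=\alpha$ by \eqref{e:split}.
Also $\tau\le f\le f_\theta$ and $\tau\le g\le g_\theta$.
Hence $\int_0^1h(f,g)\le\alpha S_\theta+\beta S'_\theta\le N_\theta$.

In every case \eqref{e:layer} holds. This proves \eqref{e:goal}, and Lemma~\ref{l:duality} gives the proposition.\qed

\section{PROOF OF THEOREM \ref{t:example}}\label{a:example}

Fix $\theta=(a,b,r)\in\Theta$, let $\lambda=r/(1-r)$, and let $K>1$.
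Call a bounded function $\psi$ a \emph{score} for a $[0,K]$-valued random variable $H$ if
\[
\E[HX(H)-rU(H)]\le\E[\psi(H)X(H)]
\]
for every non-decreasing $X\colon[0,K]\to[-1,1]$ and every non-negative indefinite integral $U$ of $X$.

\begin{lemma}\label{l:smoothing}
Let $V_0,W_0$ be independent and $[0,K]$-valued, with scores $\psi_V,\psi_W$. Suppose that
\[
\E|\psi_V(V_0)-\psi_W(W_0)|<(1-r)\,\rho\,\E|V_0-W_0| .
\]
Then there is an admissible pair on which every IC and IR mechanism has $\GFT+\lambda\Rev\le\rho\,\FB$.
If $\E[V_0]=\E[W_0]$, this pair has a common market value.
\end{lemma}

\begin{proof}
Let $V=V_0+\zeta$ and $W=W_0+\zeta'$, where $\zeta,\zeta'$ are uniform on $[-\delta,\delta]$ and all four variables are independent.
The densities of $V$ and $W$ are at most $1/(2\delta)$, and their expectations are those of $V_0$ and $W_0$.

We may work on $[-\delta,K+\delta]$ instead of $[0,1]$.
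Indeed, apply a common map $v\mapsto c_1v+c_2$ with $c_1>0$ to the valuations, and replace the payments by $c_1\pi_V+c_2x$ and $c_1\pi_W-c_2x$.
This multiplies all utilities, $\GFT$, $\Rev$, and $\FB$ by $c_1$.

Take an IC and IR mechanism for $(V,W)$ and put $x_0(v,w)=\E[x(v+\zeta,w+\zeta')]$.
The function $\E[x_0(v,W_0)]=\E[X(v+\zeta)]$ is non-decreasing in $v$.
It has the non-negative indefinite integral $U_0(v)=\E[U_V(v+\zeta)]$, and $\E[U_0(V_0)]=\E[U_V(V)]$.
The same holds for the second trader.
Moreover, $\GFT\le\E[(V_0-W_0)x_0(V_0,W_0)]+2\delta$.
Applying the two scores,
\begin{align*}
(1-r)(\GFT+\lambda\Rev)&=\GFT-r\,\E[U_V(V)]-r\,\E[U_W(W)]\\
&\le\E\bigl[(\psi_V(V_0)-\psi_W(W_0))\,x_0(V_0,W_0)\bigr]+2\delta\\
&\le\E|\psi_V(V_0)-\psi_W(W_0)|+2\delta .
\end{align*}
Since $\FB\ge\E|V_0-W_0|-2\delta$, any small enough $\delta$ works.
\end{proof}

\paragraph{Three scores.}
The variable $V_\theta$ is supported on $[0,z]$, where $z=1-a^{1/r}<1$, and its only atom is at $0$.
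On $(0,z)$ we have $rf_\theta(t)=(1-t)f_\theta'(t)$.
Since $\E[U(V_\theta)]=U(z)-\int_0^zXf_\theta$,
\[
\E[V_\theta X(V_\theta)-rU(V_\theta)]=\int_0^z\bigl(t+(1-t)\bigr)X(t)f'_\theta(t)\dif t-rU(z).
\]
So $\I\{0<v<1\}$ is a score for $V_\theta$.

The variable $W_\theta$ is supported on $[z',1]$, where $z'=b^{1/r}$, and its only atom is at $1$.
On $(z',1)$ we have $-tg_\theta'(t)=rg_\theta(t)$.
Since $\E[U(W_\theta)]=U(z')+\int_{z'}^1Xg_\theta$,
\[
\E[W_\theta X(W_\theta)-rU(W_\theta)]=bX(1)-rU(z').
\]
So $\I\{w=1\}$ is a score for $W_\theta$.

Finally, let $H$ take values in $[1,K]$, with $\P(H>t)=t^{-r}$ for $1\le t<K$.
The computation just made gives
\[
\E[HX(H)-rU(H)]=K^{1-r}X(K)-rU(1).
\]
As $\P(H=K)=K^{-r}$, the function $K\,\I\{v=K\}$ is a score for $H$.
Also $\E[H]=1+(K^{1-r}-1)/(1-r)$.

\paragraph{The examples for Theorem \ref{t:all}.}
Given $\rho>\rall$, choose $\theta$ with $N_\theta<\rho(S_\theta+S'_\theta)$.
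The scores of $V_\theta$ and $W_\theta$ take values in $\{0,1\}$ and differ with probability $ab+(1-a)(1-b)=(1-r)N_\theta$.
Since $\E|V_\theta-W_\theta|=S_\theta+S'_\theta$, Lemma~\ref{l:smoothing} gives an admissible pair with $\SB\le\rho\,\FB$.

\paragraph{The examples for Theorem \ref{t:example}.}
Given $\rho>\rcm$, choose $\theta$ with $N_\theta+\Delta_\theta<2\rho S_\theta$.
Let $W_0=W_\theta$.
Independently, let $V_0$ be distributed as $H$ with probability $\kappa$ and as $V_\theta$ otherwise, where
\[
\kappa=\frac{\Delta_\theta}{\E[H]-\E[V_\theta]}\in[0,1].
\]
Then $\E[V_0]=\E[W_0]$.
As $K\to\infty$, we have $\kappa\to0$ and $\kappa K^{1-r}\to(1-r)\Delta_\theta$.

The inequality defining a score is linear in the distribution, and $V_\theta<1\le H$.
Hence $\psi_V(v)=\I\{0<v<1\}+K\,\I\{v=K\}$ is a score for $V_0$.
With $\psi_W(w)=\I\{w=1\}$,
\[
\E|\psi_V(V_0)-\psi_W(W_0)|\le(1-r)N_\theta+\kappa(K^{1-r}+1)\longrightarrow(1-r)(N_\theta+\Delta_\theta).
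\]
Because the expectations agree and $H\ge W_0$,
\[
\E|V_0-W_0|=2\,\E(W_0-V_0)_+=2(1-\kappa)S_\theta\longrightarrow2S_\theta .
\]
So Lemma~\ref{l:smoothing} applies for large $K$.\qed

\section{PROOF OF THEOREM \ref{t:numbers}}\label{a:numbers}

For $\theta=(a,b,r)\in\Theta$, put $\lambda=r/(1-r)$, $\xi=1-a^{1/\lambda}$, and $\eta=1-b^{1/\lambda}$.
Direct integration gives
\begin{equation}\label{e:means}
\int_0^1f_\theta=a(1+\lambda\xi),\qquad\int_0^1g_\theta=b(1+\lambda\eta).
\end{equation}

\subsection{Upper bounds}

Take $r=1/12$ and $a=b=2^{-1/4}$. By the definition of $N_\theta$ and by \eqref{e:means},
\[
N_\theta=\tfrac{12}{11}\bigl(a^2+(1-a)^2\bigr)<0.79901,\qquad
\Delta_\theta=\tfrac{24a-1/4}{11}-1\in(0.81195,\,0.81196).
\]
On $[\frac18,\frac78]$ we have $1-g_\theta=1-(8t)^{-1/12}$ and $1-f_\theta=1-(8-8t)^{-1/12}$.
Both are non-negative and concave, and one increases while the other decreases.
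Their product is therefore concave, and the trapezoidal rule underestimates its integral.
The numbers $e_i=1-i^{-1/12}$ for $i=2,\dots,6$ exceed $0.0561$, $0.0874$, $0.1091$, $0.1255$, $0.1387$ respectively. So
\[
S'_\theta\ge\tfrac18\bigl(2e_2e_6+2e_3e_5+e_4^2\bigr)>0.00617 .
\]
Since $S_\theta=\Delta_\theta+S'_\theta$, we obtain
\[
\rall<\frac{0.79901}{0.82429}<\frac{32}{33},\qquad
\rcm<\frac{1.61097}{1.63624}<\frac{64}{65}.
\]

\subsection{Lower bounds}

Both lower bounds follow once we show that, for every $\theta\in\Theta$,
\[
D:=\frac{N_\theta-\frac{29}{30}S_\theta-S'_\theta}{\lambda ab}\ge0 .
\]
Put $u=\xi+\eta-1<1$, $p=f_\theta/a-1$, and $q=g_\theta/b-1$.
By \eqref{e:means}, $\int_0^1p=\lambda\xi$ and $\int_0^1q=\lambda\eta$.
For $y\in[0,1)$, let
\[
\omega(y)=\lambda\int_0^1(1-sy)^{-\lambda-1}\dif s,\qquad\text{so that}\quad y\,\omega(y)=(1-y)^{-\lambda}-1 .
\]
Then $1/a=1+\xi\omega(\xi)$ and $1/b=1+\eta\omega(\eta)$.
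We substitute these into $N_\theta=(1+\lambda)(ab+(1-a)(1-b))$ and into
\[
\tfrac{29}{30}S_\theta+S'_\theta=\int_0^1\bigl(\tfrac{59}{30}f_\theta g_\theta-f_\theta-g_\theta+1\bigr).
\]
Expanding gives
\begin{equation}\label{e:D}
D=\frac1{30}+\frac1{30\lambda}-\frac{29}{30}u
+\xi\eta\bigl(\omega(\xi)\omega(\eta)+\omega(\xi)+\omega(\eta)\bigr)
-\frac{59}{30\lambda}\int_0^1pq .
\end{equation}

\paragraph{Step 1: the integral.}
As $p$ is non-decreasing and $q$ is non-increasing, Chebyshev's integral inequality gives $\int_0^1pq\le\lambda^2\xi\eta$.
For a second bound, note that for each integer $n\ge0$,
\[
\int_0^1t^n(t^{-r}-1)\dif t=\frac{r}{(n+1)(n+1-r)}\le\frac{\lambda}{(n+1)^2}=\lambda\int_0^1t^n\ln\frac1t\dif t .
\]
So the same comparison holds with $t^n$ replaced by any power series with non-negative coefficients.
Apply it to $(1-t)^{-r}-1$, substitute $t\mapsto1-t$, and apply it to $\ln\frac1{1-t}$. This yields
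\begin{align*}
\int_0^1pq&\le\int_0^1\bigl((1-t)^{-r}-1\bigr)(t^{-r}-1)\dif t\\
&\le\lambda^2\int_0^1\ln t\,\ln(1-t)\dif t=\lambda^2\Bigl(2-\frac{\pi^2}6\Bigr).
\end{align*}
Since $\frac{59}{30}(2-\frac{\pi^2}{6})<0.7$, the last term subtracted in \eqref{e:D} is at most $\lambda\min\{2\xi\eta,0.7\}$.

\paragraph{Step 2: merging $a$ and $b$.}
The function $\omega$ is an integral of log-convex functions, so it is log-convex, and hence convex.
Let $w=\omega(\frac{\xi+\eta}2)=\omega(\frac{1+u}2)\ge\lambda$.
Then $\omega(\xi)\omega(\eta)+\omega(\xi)+\omega(\eta)\ge w^2+2w$, and
\[
D\ge\frac1{30}+\frac1{30\lambda}-\frac{29}{30}u+M(\xi\eta),
\qquad
M(y):=y(w^2+2w)-\lambda\min\{2y,0.7\}.
\]
The function $M$ is non-decreasing because $w\ge\lambda$, and $M(0)=0$.
If $u\le0$, it follows that $D>0$.
Assume from now on that $0<u<1$.
Since $\xi\eta-u=(1-\xi)(1-\eta)\ge0$, we have $M(\xi\eta)\ge M(u)$.

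\paragraph{Step 3: removing $\lambda$.}
Let
\[
\ell(u)=\frac2{1+u}\ln\frac2{1-u}=\int_0^1\frac{\dif s}{1-s(1+u)/2}.
\]
This function is convex and at least $1$.
We use three tangent-line bounds, taken at $y=\ln1.2$, $w=\frac14$, and $u=\frac23$:
\[
e^y-1\ge1.2y-0.0188,\quad
w^2+2w\ge2.5w-0.0625,\quad
\frac{2u}{1+u}\le0.32+0.72u .
\]
As $w=\frac2{1+u}\bigl(\exp(\lambda\ln\frac2{1-u})-1\bigr)$, they give
\[
u(w^2+2w)\ge3\lambda u\,\ell(u)-0.047(0.32+0.72u)-0.0625u .
\]
Put $C(u)=3u\,\ell(u)-\min\{2u,0.7\}>0$.
Collecting terms and using the AM--GM inequality,
\[
D\ge\frac1{30\lambda}+\lambda C(u)-(1.063u-0.018)
\ge\sqrt{C(u)/7.5}-(1.063u-0.018).
\]

\paragraph{Step 4: the remaining variable.}
We have $\ell'(u)=\bigl(\frac2{1-u}-\ell(u)\bigr)/(1+u)$.
Rounding down the coefficients of the tangents at $\frac12$, $\frac23$, and $\frac34$ shows that, on $(0,1)$, $\ell$ dominates each of
\[
\ell_1(u)=1.131+1.434u,\quad
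\ell_2(u)=0.610+2.309u,\quad
\ell_3(u)=-0.034+3.213u .
\]
If $u\le0.35$, then $\ell\ge\ell_1$ gives $C(u)\ge1.393u+4.302u^2\ge8.28u^2$.
So $\sqrt{C(u)/7.5}\ge1.05u$, whereas $1.063u-0.018\le1.013u$. Hence $D>0$.

If $u\ge0.35$, it suffices to show that $\ell(u)\ge m(u)$, where
\[
m(u)=\frac{7.5\,(1.063u-0.018)^2+0.7}{3u}.
\]
The function $m$ is convex, being an affine function plus a positive multiple of $1/u$.
It therefore lies below a line on an interval as soon as it does so at both endpoints.
The following values complete the check.
\[
\begin{array}{c|c|c|c}
\text{interval} & \text{line} & \text{line at the endpoints} & m\text{ at the endpoints}\\ \hline
{[0.35,\,0.6]} & \ell_1 & >1.632,\quad >1.991 & <1.563,\quad <1.990\\
{[0.6,\,0.75]} & \ell_2 & >1.995,\quad >2.341 & <1.990,\quad <2.336\\
{[0.75,\,1]} & \ell_3 & >2.375,\quad >3.178 & <2.336,\quad <2.964
\end{array}
\]
Thus $D\ge0$ for all $\theta\in\Theta$.\qed

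\end{document}
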